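\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\IS}{\mathbb{S}}
\newcommand{\msC}{\mathscr{C}}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\mcR}{\mathcal{R}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\bx}{\overline{x}}
\newcommand{\e}{\varepsilon}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator*{\Exp}{\mathbb{E}}
\DeclareMathOperator*{\Prob}{Prob}
\DeclareMathOperator{\dist}{dist}

\title{\bf On optimal local analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\small {\bf Abstract.}
Consider a conic condition number on $\R^{N+1}$, $N\ge3$, whose ill-posed
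inputs lie in a hypersurface of degree $d\ge2$ and whose value at a base point
is at most $\kappa$. We determine, up to an absolute additive constant, the
largest possible expectation of its logarithm under an isotropic Gaussian
perturbation of that point, for every variance and every $\kappa$. We do the
same for uniform perturbations on a cap of radius $\theta\le\pi/2$, where we
also find the exact constant as $d$ and $\sqrt N\cos\theta$ tend to infinity.
Both results come from a reduction to one dimension that is valid for any
rotationally symmetric perturbation.}
\end{quote}

\section{Introduction}

In 1988 J.~Demmel~\cite{Demmel} proposed a common average analysis for all
condition numbers of the form
$$
  \msC(x)=\frac{\|x\|}{\dist(x,\Sigma)},\qquad x\in\R^{N+1},
$$
where the cone $\Sigma$ of ill-posed inputs lies in an algebraic hypersurface
of degree~$d$. Such condition numbers are called {\em conic}. Their smoothed
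analysis, in the sense of D.~Spielman and S.H.~Teng~\cite{ST}, is due to
P.~B\"urgisser, F.~Cucker and M.~Lotz~\cite{BCL}. In the form given
in~\cite[Thm.~21.1]{Condition}, it says that for $x$ uniform on a spherical cap
of radius $\theta\le\pi/2$, with any center $\bx\in\IS^N$,
\begin{equation}\label{eq:BCL}
  \Exp\ln\msC(x)\le\ln\frac{Nd}{\sin\theta}+2(\ln2+1).
\end{equation}

F.~Cucker and T.~Krick~\cite{CK} asked what is gained when the condition
$\kappa=\msC(\bx)$ of the center is known, and named this {\em local analysis}.
They proved bounds in terms of $N$, $d$, $\kappa$ and the size of the
perturbation, both for caps \cite[Thm.~3.1]{CK} and, when $N\ge6$, for the
Gaussian $N(\bx,\sigma^2\Id)$ \cite[Thm.~4.8]{CK}. Their bounds meet three
requirements.
\begin{description}
\item[(LA0)] For $\kappa=\infty$ they reduce to a smoothed analysis.
\item[(LA1)] For vanishing perturbations they tend to $\ln\kappa+\Oh(1)$.
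\item[(LA2)] For the widest perturbations they give the average-case bound
$\ln(Nd)+\Oh(1)$.
\end{description}
These requirements concern only extreme values of the parameters. Our goal is
to find the best bound for all values. For a distribution $\mcD$ around $\bx$,
this is the quantity
$$
  H^*(\mcD,d,\kappa):=\sup_\Sigma\ \Exp_{x\sim\mcD}\ln\msC(x),
$$
where $\Sigma$ runs over the cones that lie in a hypersurface of degree $d$ and
satisfy $\msC(\bx)\le\kappa$. Put $\alpha=\arcsin(1/\kappa)$, and let $p$ be the
probability that the lines spanned by $x$ and $\bx$ make an angle of at least
$\alpha$. The number $p$ does not depend on $\Sigma$ or on $d$.

Our main result, Theorem~\ref{thm:gauss}, states that for
$\mcD=N(\bx,\sigma^2\Id)$ and all $N\ge3$, $d\ge2$, $\sigma>0$ and
$\kappa\in[1,\infty]$,
\begin{equation}\label{eq:main}
  -5\ \le\ H^*(\mcD,d,\kappa)-
  \Big(\ln\frac1{w+(\alpha-\theta_0)_+}+p\ln d\Big)\ \le\ 9,
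\end{equation}
with $\theta_0=\arctan(\sigma\sqrt N)$ and $w=(N+1+\sigma^{-2})^{-1/2}$. Thus
the coefficient of $\ln d$ is exactly $p$. It passes from nearly $0$ to nearly
$1$ as $\theta_0$ crosses a window of width $\Oh(w)$ around $\alpha$. To compare
with earlier work, take $\sigma=1/(2\kappa\sqrt N)$. The bound of
\cite[Thm.~4.8]{CK} is then larger than $2\ln\kappa+\ln(Nd)$, whereas we obtain
\begin{equation}\label{eq:example}
  \Exp\ln\msC(x)\le\ln\kappa+e^{-N/2}\ln d+10 .
\end{equation}
For $d\ge4$ we also give a formula for $H^*$ whose error tends to zero with $p$.

Theorem~\ref{thm:uniform} shows that \eqref{eq:main} holds for the cap of radius
$\theta\le\pi/2$ as well, now with $\theta_0=\theta$ and
$w=(\sqrt N+N\cot\theta)^{-1}$. In this case we can identify the constant: if
$\alpha\le\theta$, and both $d$ and $\sqrt N\cos\theta$ tend to infinity, then
\begin{equation}\label{eq:exact}
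  H^*(\mcD,d,\kappa)=\ln(N\cot\theta)+p\ln d+h(p)+\gamma(1-p)+o(1).
\end{equation}
Here $h(p)=-p\ln p-(1-p)\ln(1-p)$ and $\gamma$ is Euler's constant. We do not
determine the corresponding constant in the Gaussian case.

Behind both theorems is Theorem~\ref{thm:axial}, which applies to any
distribution invariant under the rotations about $\bx$, with or without a
density. It bounds $H^*$ by the value of a problem of placing points on an
interval. Conversely, that value is reached, up to an additive constant, by
circular cones and pieces of hyperplanes of total degree at most $2d+4$.

The closest earlier work is~\cite{CK}, and we know of no later improvement of
its local bounds. It rests on~\eqref{eq:BCL}, as does, in an earlier form, the
treatment in~\cite{CHL} of radial densities with a pole at the center. The tube
estimates behind~\eqref{eq:BCL} have been extended to higher
codimension~\cite{Lotz,BL} and to Pfaffian hypersurfaces~\cite{LL}; these
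estimates do not involve the distance from the center to the variety. Our
proofs do not use them. We borrow from D.~Kane~\cite{Kane} the device of
averaging over the rotations of a plane, along which a polynomial becomes a
trigonometric polynomial. In that line of work, Z.~Kelley and
R.~Meka~\cite[Lem.~1.6]{KM} proved derivative estimates which, by Taylor's
formula, bound the standard Gaussian measure of the $\e$-neighborhood of a
hypersurface by $\Oh(d^3\e)$ in every dimension. Controlling zeros through
averages of $\ln|F|$ is also a known technique, see for instance~\cite{NSV}.
Finally, our problem on the interval is a variant of quantization for the
geometric mean error, studied by S.~Graf and H.~Luschgy~\cite{GL}. The entropy
in~\eqref{eq:exact}, and the way we place points in the lower bounds, are
familiar from that theory.

\section{Notations and preliminaries}

Throughout, $N\ge3$, $d\ge1$, $\kappa\in[1,\infty]$, and $\bx$ is a point of the
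unit sphere $\IS^N\subset\R^{N+1}$. We write $t_+=\max\{t,0\}$ and
$\ln^+t=(\ln t)_+$, and we read $0\ln0$ and $0\ln\frac10$ as $0$. The integral
of a random variable $X$ over an event $\mcE$ is denoted $\Exp[X;\mcE]$.

By a {\em cone} we mean a nonempty set $\Sigma\ne\{0\}$ closed under
multiplication by real scalars. It has {\em degree at most $d$} if some nonzero
real homogeneous polynomial $F$ of degree $d$ vanishes on it. The angle
$\sphericalangle(x,y)\in[0,\frac\pi2]$ between the lines $\R x$ and $\R y$ is a
distance on projective space, and $\msC(x)=1/\sin\sphericalangle(x,\Sigma)$.
Hence $\msC(\bx)\le\kappa$ means that
$$
  \sphericalangle(\bx,\Sigma)\ge\alpha:=\arcsin(1/\kappa).
$$
Adding to $\Sigma$ a hyperplane at angle $\alpha$ from $\bx$ makes $\msC(\bx)$
equal to $\kappa$ and can only increase $\msC$. So, had we required
$\msC(\bx)=\kappa$ in the definition of $H^*$, the supremum would lie between
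$H^*(\mcD,d-1,\kappa)$ and $H^*(\mcD,d,\kappa)$, for $d\ge2$.

We identify $\bx^\perp$ with $\R^N$ and put
$$
  x(\varphi,v):=\cos\varphi\;\bx+\sin\varphi\;v,\qquad v\in\IS^{N-1}.
$$
A distribution $\mcD$ on $\R^{N+1}\setminus\R\bx$ is {\em axial} if it is
invariant under the orthogonal maps fixing $\bx$. For $x\sim\mcD$ let
$\Theta:=\sphericalangle(x,\bx)$. The line $\R x$ is then distributed as
$\R\,x(\Theta,v)$, with $v$ uniform on $\IS^{N-1}$ and independent of $\Theta$.
To $\mcD$ and $\kappa$ we attach the numbers
\begin{equation}\label{eq:pl}
  p:=\Prob\{\Theta\ge\alpha\},\qquad
  \ell:=\Exp\Big[\ln\frac1{\sin(\alpha-\Theta)};\,\Theta<\alpha\Big].
\end{equation}
If $\msC(\bx)\le\kappa$, the triangle inequality gives
\begin{equation}\label{eq:inner}
  \Exp[\ln\msC(x);\,\Theta<\alpha]\le\ell .
\end{equation}

For a nonempty finite set $B\subset[0,\frac\pi2]$, let $\Sigma_B$ be the zero set
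of $\prod_{b\in B}(\langle x,\bx\rangle^2-\|x\|^2\cos^2b)$, a union of circular
cones around $\bx$. Its degree is at most $2|B|$, and at most $2|B|-1$ if
$\frac\pi2\in B$. Its condition number at $x(\varphi,v)$, for
$\varphi\in[0,\frac\pi2]$, is
$$
  R_B(\varphi):=\frac1{\sin\dist(\varphi,B)} .
$$
Equality holds in~\eqref{eq:inner} when $\Sigma$ contains $\Sigma_{\{\alpha\}}$.

We will often use that $1/\sin t\le\min\{\frac\pi{2t},\frac1t+1\}$ on
$(0,\frac\pi2]$, together with the following standard fact.

\begin{lemma}\label{lem:tail}
Let $Z\ge0$ be a random variable, $\mcE$ an event and $0\le r\le S$. If
$\Prob\mcE\le r$ and $\Prob(\mcE\cap\{Z>t\})\le S/t$ for all $t\ge1$, then
$\Exp[\ln^+Z;\mcE]\le r\ln(eS/r)$.
\end{lemma}

\begin{proof}
The expectation is at most
$\int_1^\infty\min\{r,S/t\}\,t^{-1}\diff t=r\ln(S/r)+r$.
\end{proof}

\section{The axial case}

\subsection{Reduction to one dimension}

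For an axial distribution, an integer $k\ge1$ and $T\ge1$, define
$$
  \Lambda(k,T):=\sup_{\substack{B\subset[0,\pi/2]\\|B|\le k}}
  \Exp\Big[\ln\max\Big\{R_{B\cup\{\pi/2\}}(\Theta),\frac T{\sin\Theta}\Big\};
  \,\Theta\ge\alpha\Big]\in[0,\infty].
$$
Besides $k$ and $T$, this involves only $\alpha$ and the law of $\Theta$.

\begin{theorem}\label{thm:axial}
Let $N\ge3$, let $\mcD$ be axial and let $\kappa\in[1,\infty]$.
\begin{description}
\item[(i)] For all $d\ge1$ and $0<\eta\le1$,
$$
  H^*(\mcD,d,\kappa)\le
  \ell+\Lambda\big(\lceil d/2\rceil,\,21\,d\sqrt N/\eta^2\big)+2\eta p .
$$
\item[(ii)] For all integers $k,m\ge1$,
$$
  H^*(\mcD,2k+m+3,\kappa)\ge\ell+\Lambda(k,m\sqrt N)-2p .
$$
\end{description}
In particular,
$$
  H^*(\mcD,d,\kappa)-6p\ \le\ \ell+\Lambda(\lceil d/2\rceil,d\sqrt N)
  \ \le\ H^*(\mcD,2d+4,\kappa)+2p .
$$
\end{theorem}

The idea for (i) is to compare the distance to $\Sigma$ with the distance to the
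roots of $F$ along the meridian $\varphi\mapsto x(\varphi,v)$. Fix $\Sigma$ and a
nonzero form $F$ of degree $d$ vanishing on it. For $v$ outside a null set, which
we discard, the binary form $F(X\bx+Yv)$ is nonzero, hence a product of complex
linear forms $L_1,\dots,L_d$. Diagonalizing the real quadratic form $|L_j|^2$ we
get
$$
  |L_j(\cos\varphi,\sin\varphi)|^2
  =c_j\sin^2(\varphi-a_j)+c_j'\cos^2(\varphi-a_j),
$$
with $c_j\ge c_j'\ge0$, $c_j>0$ and $a_j=a_j(v)\in[-\frac\pi2,\frac\pi2]$. We take
$a_j=0$ if $c_j=c_j'$; otherwise $a_j$ is unique modulo $\pi$. Let
$$
  \mcR(\varphi,v):=\max_{1\le j\le d}\frac1{|\sin(\varphi-a_j(v))|}.
$$
This function is semialgebraic in $(\cos\varphi,\sin\varphi,v)$, hence measurable.
Replacing $v$ by $-v$ changes the sign of each $a_j$ modulo $\pi$.

The next proposition is the core of the paper. It has the shape of a
``good-$\lambda$'' inequality of Burkholder and Gundy. It holds for each angle
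$\varphi$ separately, which is why the law of $\Theta$ can be arbitrary. Its
right-hand side does not depend on $\lambda$, which is why no constant is lost
in~\eqref{eq:exact}.

\begin{proposition}\label{prop:meridian}
For all $\varphi\in(0,\frac\pi2]$ and $\lambda,\tau>0$,
$$
  \Prob_{v\in\IS^{N-1}}\big\{\msC(x(\varphi,v))\ge\lambda+\tau
  \ \text{ and }\ \mcR(\varphi,v)\le\lambda\big\}
  \le\frac{21\,d\sqrt N}{\tau\sin\varphi}.
$$
\end{proposition}

Its proof uses two lemmas. By the first, the mean of the logarithm of a
polynomial grows slowly when we move from the real sphere into the complex one.
By the second, a nearby zero forces a definite growth. For $z\in\C^N$ we write
$z\cdot z=\sum z_j^2$ and $\|z\|^2=\sum|z_j|^2$.

\begin{lemma}\label{lem:sphere}
Let $b\ge0$, and let $z$ be a random vector in $\C^N$ whose law is invariant
under the real orthogonal group, with $z\cdot z=1$ and $\|z\|^2\le1+2b^2$. For
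every complex polynomial $P$ of degree at most $d$,
$$
  \Exp\ln|P(z)|\le\Exp_{v\in\IS^{N-1}}\ln|P(v)|+db .
$$
\end{lemma}

\begin{proof}
As $z\cdot z=1$, we have $z=\cosh y\;e_1+i\sinh y\;e_2$ with $y\ge0$ and
$e_1,e_2$ real and orthonormal. Since $\|z\|^2=1+2\sinh^2y$, we get $y\le b$. By
invariance we may take the frame $(e_1,e_2)$ uniformly distributed and
independent of $y$. For $\omega\in\C$ put
$z(\omega)=\cos\omega\;e_1+\sin\omega\;e_2$. If $\omega$ is real, $z(\omega)$ is
uniform on $\IS^{N-1}$ and $z(\omega+iy)$ has the law of $z$.

For a fixed frame, $P(z(\omega))=e^{-id\omega}Q(e^{i\omega})$ with $Q$ a
polynomial. The mean of $\ln|Q|$ on the circle of radius $e^{-y}$ is at most its
mean on the unit circle. Hence
$$
  \frac1{2\pi}\int_0^{2\pi}\ln|P(z(\omega+iy))|\diff\omega
  \le db+\frac1{2\pi}\int_0^{2\pi}\ln|P(z(\omega))|\diff\omega .
$$
The integrands are bounded above, so we can take expectations.
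\end{proof}

\begin{lemma}\label{lem:bidisc}
Let $a,\rho>0$ and $0<\e\le1$. Let $G$ be holomorphic near the bidisc
$\{|t|\le a,\ |s|\le3\rho\}$, with $G(0,0)\ne0$, and suppose that $G(t_0,s_0)=0$
for some $|t_0|\le ae^{-\e}$ and $|s_0|\le\rho$. Then the mean of $\ln|G|$ on the
torus $\{|t|=a,\ |s|=3\rho\}$ is at least $\ln|G(0,0)|+\e/3$.
\end{lemma}

\begin{proof}
Let $W(s)$ be the mean of $\ln|G(t,s)|$ on $|t|=a$. It is subharmonic, and
$W(s)\ge\ln|G(0,s)|$. If $G(0,\cdot)$ has a zero in $|s|\le2\rho$, then by
Jensen's formula the mean of $\ln|G(0,s)|$ on $|s|=3\rho$ is at least
$\ln|G(0,0)|+\ln\frac32$. This suffices, because $\ln\frac32>\frac13$.

Otherwise $\ln|G(0,s)|$ is harmonic near the disc $|s|\le2\rho$, and
$\Psi(s):=W(s)-\ln|G(0,s)|$ is subharmonic and nonnegative there. Jensen's formula
in the variable $t$ gives $\Psi(s_0)\ge\ln(a/|t_0|)\ge\e$. The Poisson kernel of
this disc at $s_0$ is at most $3$, so the mean of $\Psi$ on $|s|=2\rho$ is at
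least $\e/3$. The mean of $W$ on that circle is therefore at least
$\ln|G(0,0)|+\e/3$, and its mean on $|s|=3\rho$ is no smaller.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:meridian}]
We may assume that $\tau>21d\sqrt N/\sin\varphi$. Put
$$
  \mu=\lambda+\tau,\qquad \e=\frac\tau\mu,\qquad a=\frac1\lambda,\qquad
  \rho=\frac1{\mu\sin\varphi},\qquad b=3\rho\sqrt{2N},
$$
and note that $b<1$. For $t\in\C$ and $z\in\C^N$ let
$$
  F_t(z):=F\big((\cos\varphi-t\sin\varphi)\,\bx+(\sin\varphi+t\cos\varphi)\,z\big),
$$
and let $V(z)$ be the mean of $\ln|F_t(z)|$ on $|t|=a$. The function $V$ is
plurisubharmonic. It is integrable on $\IS^{N-1}$, since $F_t(v)$ is real-analytic
and not identically zero on the compact connected manifold
$\{|t|=a\}\times\IS^{N-1}$.

For $v\in\IS^{N-1}$, let $T_v\simeq\C^{N-1}$ be the complex span of the tangent
space to $\IS^{N-1}$ at $v$. The map
$$
  \psi_v(\zeta):=\sqrt{1-\zeta\cdot\zeta}\;v+\zeta
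$$
is holomorphic on the open unit ball of $T_v$. Let $\zeta$ be uniform on the
sphere of radius $b$ in $T_v$, and define, for almost every $v$,
$$
  D(v):=\Exp_\zeta V(\psi_v(\zeta))-V(v).
$$
The submean inequality gives $D\ge0$. When $v$ is also random,
$z=\psi_v(\zeta)$ satisfies the hypotheses of Lemma~\ref{lem:sphere}, because
$\|z\|^2=|1-\zeta\cdot\zeta|+b^2$. Applying that lemma to each $F_t$ and averaging
over $|t|=a$, we obtain
\begin{equation}\label{eq:Dmean}
  \Exp_vD(v)\le db .
\end{equation}
We claim that every $v$ in the event of the statement satisfies
\begin{equation}\label{eq:Dlow}
  D(v)\ge\frac\e{3\sqrt e}.
\end{equation}

Fix such a $v$. The polynomial $t\mapsto F_t(v)$ is the product of the factors
$L_j(\cos\varphi,\sin\varphi)+tL_j(-\sin\varphi,\cos\varphi)$, and the $j$th one
has modulus at least $\sqrt{c_j}\,(|\sin(\varphi-a_j)|-|t|)$. As
$\mcR(\varphi,v)\le\lambda$, there is no zero in $|t|<a$, and so
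\begin{equation}\label{eq:V0}
  V(v)=\ln|F_0(v)|>-\infty .
\end{equation}

On the other hand, since $\msC(x(\varphi,v))\ge\mu$, the form $F$ vanishes at a
point $x(\varphi',v')$, $\varphi'\in[0,\pi]$, whose spherical distance $\delta$ to
$x(\varphi,v)$ is at most $\arcsin(1/\mu)$. In particular
$|\varphi'-\varphi|\le\delta<\varphi$. Write $v'=\cos\omega\;v+\sin\omega\;u$, with
$\omega\in[0,\pi]$ and $u\in\IS^{N-1}$ orthogonal to $v$. From
$$
  \cos\varphi<\cos\delta
  =\cos\varphi\cos\varphi'+\sin\varphi\sin\varphi'\cos\omega
$$
we get $\cos\omega>0$, so that $v'=\psi_v(s_0u)$ with $s_0=\sin\omega$. The
distance from $x(\varphi,v)$ to the plane spanned by $\bx$ and $v'$ equals
$s_0\sin\varphi$ and is at most $\sin\delta$. Thus $s_0\le\rho$. Next, for
$t_0=\tan(\varphi'-\varphi)$ the argument of $F$ in $F_{t_0}(v')$ is a multiple of
$x(\varphi',v')$, whence $F_{t_0}(v')=0$. Moreover, as $\mu\ge\tau\ge\sqrt2$,
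$$
  \frac{|t_0|}a\le\frac\lambda{\sqrt{\mu^2-1}}
  =\frac{1-\e}{\sqrt{1-\mu^{-2}}}
  \le\exp\Big(-\e-\frac{\e^2}2+\frac1{\mu^2}\Big)\le e^{-\e}.
$$
Lemma~\ref{lem:bidisc} therefore applies to $G(t,s):=F_t(\psi_v(su))$. For
$0\le r<1$, let $J(r)$ be the mean of $V(\psi_v(su))-V(v)$ on $|s|=r$. This function
is nonnegative and nondecreasing, and the lemma together with~\eqref{eq:V0} gives
$J(3\rho)\ge\e/3$.

Decompose $\zeta=\zeta_1u+\zeta'$ with $\zeta'$ orthogonal to $u$. The law of
$\zeta$ does not change when $\zeta_1$ and $\zeta'$ are multiplied by independent
uniform phases. We average over the phase of $\zeta'$ using the submean inequality,
and then over the phase of $\zeta_1$. This yields
$$
  D(v)\ge\Exp_\zeta J(|\zeta_1|)\ge\frac\e3\Prob\{|\zeta_1|\ge3\rho\}
  =\frac\e3\Big(1-\frac1{2N}\Big)^{N-2}\ge\frac\e{3\sqrt e},
$$
where we used that $|\zeta_1|^2/b^2$ has the Beta$(1,N-2)$ distribution. This
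proves~\eqref{eq:Dlow}.

By \eqref{eq:Dmean}, \eqref{eq:Dlow} and Markov's inequality, the probability in the
statement is at most
$3\sqrt e\,db/\e=9\sqrt{2e}\;d\sqrt N/(\tau\sin\varphi)$, and $9\sqrt{2e}<21$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:axial}]
(i) Let $T=21d\sqrt N/\eta^2$. Fix $\varphi$ and put $\lambda_0=T/\sin\varphi$.
Proposition~\ref{prop:meridian} with $\tau=\eta\lambda$ gives
\begin{align*}
  \Exp_v\ln\frac{\msC(x(\varphi,v))}{1+\eta}
  &\le\ln\lambda_0+\int_{\lambda_0}^\infty
  \Big(\Prob_v\{\mcR(\varphi,v)>\lambda\}+\frac{\eta\lambda_0}\lambda\Big)
  \frac{\diff\lambda}\lambda\\
  &=\Exp_v\Phi(\varphi,v)+\eta ,
\end{align*}
where $\Phi(\varphi,v):=\ln\max\{\mcR(\varphi,v),T/\sin\varphi\}$. We integrate over
$\{\Theta\ge\alpha\}$ and exchange the two expectations. In view
of~\eqref{eq:inner} and of $\ln(1+\eta)\le\eta$, it remains to show that for each
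fixed $v$,
\begin{equation}\label{eq:fold}
  \Exp\big[\Phi(\Theta,v)+\Phi(\Theta,-v);\,\Theta\ge\alpha\big]
  \le2\Lambda(\lceil d/2\rceil,T).
\end{equation}

Number the $a_j=a_j(v)$ so that $|a_1|\le\dots\le|a_d|$. For
$I\subset\{1,\dots,d\}$, let $B_I=\{|a_j|:j\in I\}\cup\{\frac\pi2\}$ and
$\Phi_I(\varphi)=\ln\max\{R_{B_I}(\varphi),T/\sin\varphi\}$. Since
$\sin(\varphi+|a_j|)\ge\min\{\sin\varphi,\cos\varphi\}$, for $I=\{j:a_j\ge0\}$ we
have
$$
  \Phi(\varphi,v)\le\Phi_I(\varphi),\qquad\Phi(\varphi,-v)\le\Phi_{I^c}(\varphi).
$$
If $d\ge2$, the sum $\Phi_I(\varphi)+\Phi_{I^c}(\varphi)$ is at most the sum of the
two largest among the numbers $\Phi_{\{j\}}(\varphi)$. These come from the two
$|a_j|$ closest to $\varphi$, whose indices can be chosen consecutive. Hence
$\Phi_I+\Phi_{I^c}\le\Phi_{\rm odd}+\Phi_{\rm even}$, the subscripts denoting the
sets of odd and of even indices. For $d=1$ this inequality is trivial. Both sets
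have at most $\lceil d/2\rceil$ elements, and~\eqref{eq:fold} follows.

(ii) Given $B$ with $|B|\le k$, let
$B'=\{\max\{b,\alpha\}:b\in B\}\cup\{\alpha,\frac\pi2\}$. With $x_1,x_2$ the first
two coordinates in $\bx^\perp$, consider
$$
  \Sigma=\Sigma_{B'}\cup\big\{x\ne0:\ \mathrm{Re}\,(x_1+ix_2)^m=0,\
  \sphericalangle(x,\bx)\ge\alpha\big\}.
$$
This cone has degree at most $2k+m+3$, satisfies $\msC(\bx)=\kappa$, and gives
equality in~\eqref{eq:inner}. For $\varphi\ge\alpha$ we have
$\msC(x(\varphi,v))\ge R_{B\cup\{\pi/2\}}(\varphi)$. Also, a rotation of $(v_1,v_2)$
by an angle at most $\frac\pi{2m}$ takes $x(\varphi,v)$ into $\Sigma$. So the
distance from $x(\varphi,v)$ to $\Sigma$ is at most $\xi\sin\varphi/(m\sqrt N)$,
where $\xi=\frac\pi2\sqrt{N(v_1^2+v_2^2)}$. Consequently
$$
  \msC(x(\varphi,v))\ge\frac1{1+\xi}
  \max\Big\{R_{B\cup\{\pi/2\}}(\varphi),\frac{m\sqrt N}{\sin\varphi}\Big\},
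$$
and (ii) follows from $\Exp\ln(1+\xi)\le\ln(1+\pi/\sqrt2)<2$.

For the last assertion take $\eta=1$, $k=\lceil d/2\rceil$ and $m=d$, and note that
$\Lambda(k,21T)\le\Lambda(k,T)+p\ln21$.
\end{proof}

\subsection{Concentrated angles}

The problem on the interval can be solved up to a constant when $\Theta$ lives on a
single scale. We say that an axial distribution has {\em location}
$\theta_0\in[0,\frac\pi2]$ and {\em width} $w>0$ if $\Theta$ has a density $f$ and
\begin{equation}\label{eq:width}
  f\le\frac2w,\qquad \Exp\frac{\sqrt N}{\sin\Theta}\le\frac2w,\qquad
  \Exp|\Theta-\theta_0|\le4w .
\end{equation}

\begin{proposition}\label{prop:width}
Let $N\ge3$, let $\mcD$ be axial with location $\theta_0$ and width $w$, and let
$\kappa\in[1,\infty]$. Then \eqref{eq:main} holds for $d\ge2$, and for $d\ge4$,
\begin{equation}\label{eq:fine}
  \Big|H^*(\mcD,d,\kappa)-\ell-p\ln\frac dw\Big|\le p\Big(7+2\ln\frac1p\Big).
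\end{equation}
In both statements the upper bound on $H^*$ holds for all $d\ge1$.
\end{proposition}

\begin{proof}
Put $\Delta=(\alpha-\theta_0)_+$ and $y=|\Theta-\theta_0|/w$. As $\Exp y\le4$,
concavity of the logarithm gives
\begin{equation}\label{eq:y}
  \Exp\ln(1+y)\le\ln5,\qquad\Exp[\ln(1+y);\,\Theta\ge\alpha]\le p\ln(5/p).
\end{equation}

We start with the upper bounds. For $|B|\le\lceil d/2\rceil$ and $0<\eta\le1$ let
\begin{equation}\label{eq:Z}
  Z:=\max\Big\{R_{B\cup\{\pi/2\}}(\Theta),\frac{21d\sqrt N}{\eta^2\sin\Theta}\Big\}.
\end{equation}
The subset of $[0,\frac\pi2]$ where $R_{B\cup\{\pi/2\}}>t$ has length at most
$(2|B|+1)\frac\pi{2t}\le\frac{3\pi d}{2t}$. By \eqref{eq:width} and Markov's
inequality,
\begin{equation}\label{eq:Ztail}
  \Prob\Big\{\frac{wZ}d>t\Big\}\le\frac{3\pi+42/\eta^2}t\le\frac{52}{\eta^2t}
  \qquad(t>0).
\end{equation}
Take $\eta=1$. Theorem~\ref{thm:axial}(i) and Lemma~\ref{lem:tail} give
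$H^*\le\ell+p\ln\frac dw+p\ln\frac{52e}p+2p$. Since $\ln52<4$, this implies the upper
bound in~\eqref{eq:fine}.

Now let $Y=1/\sin(\alpha-\Theta)$ if $\Theta<\alpha$, and $Y=Z/d$ otherwise. By
Theorem~\ref{thm:axial}(i), $H^*\le\sup_B\Exp\ln Y+p\ln d+2$. Since
$\Delta\le(\alpha-\Theta)_++wy$ and $(\alpha-\Theta)_+Y\le\frac\pi2$,
$$
  (w+\Delta)\,Y\le\Big(\frac\pi2+wY\Big)(1+y).
$$
From \eqref{eq:width} and \eqref{eq:Ztail} we get $\Prob\{wY>t\}\le(52+\pi)/t$, and
hence $\Prob\{\frac\pi2+wY>t\}\le57/t$. Lemma~\ref{lem:tail} and~\eqref{eq:y} now
yield
$$
  \Exp\ln Y\le\ln\frac1{w+\Delta}+\ln(57e)+\ln5<\ln\frac1{w+\Delta}+7,
$$
which proves the upper bound in~\eqref{eq:main}.

For the lower bounds, let $\beta=\max\{\alpha,\theta_0\}$ and, for $m\ge1$,
$$
  B_m:=\Big\{\beta\pm\frac{wj}{m-j}:\ 0\le j<m\Big\}\cap\Big[\alpha,\frac\pi2\Big].
$$
This set contains $\beta$ and has at most $2m-1$ elements. We have
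\begin{equation}\label{eq:quant}
  \dist(\Theta,B_m)\le
  \begin{cases}(w+\Delta)(1+y)&\text{always},\\
  w(1+y)^2/m&\text{if }\Theta\ge\alpha .\end{cases}
\end{equation}
The first line holds because $|\Theta-\beta|\le\Delta+wy$. For the second, note that
$y':=|\Theta-\beta|/w\le y$ when $\Theta\ge\alpha$, and take
$j=\lfloor my'/(1+y')\rfloor$. The function $u/(1-u)$ is increasing and convex, with
derivative $(1+y')^2$ at $u=y'/(1+y')$. Therefore
$0\le y'-\frac j{m-j}\le(1+y')^2/m$. One of the points $\beta\pm\frac{wj}{m-j}$ lies
between $\beta$ and $\Theta$, so it belongs to $B_m$, and the second line follows.

If $d\ge2$, take $m=\lfloor(d+2)/4\rfloor\ge d/5$. The cone $\Sigma_{B_m}$ has degree
at most $d$ and $\msC(\bx)\le\kappa$. By \eqref{eq:quant} and~\eqref{eq:y},
$$
  H^*\ge\ln\frac1{w+\Delta}+p\ln m-2\ln5\ge\ln\frac1{w+\Delta}+p\ln d-3\ln5,
$$
and $3\ln5<5$. If $d\ge4$, take $m=\lfloor d/4\rfloor\ge d/7$ and the cone
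$\Sigma_{B_m\cup\{\alpha\}}$, of degree at most $4m\le d$. It gives equality
in~\eqref{eq:inner}, so
$$
  H^*\ge\ell+p\ln\frac d{7w}-2p\ln\frac5p ,
$$
and $\ln175<7$.
\end{proof}

\section{The uniform case}

Let $\mcD$ be the uniform distribution on the cap of radius
$\theta\in(0,\frac\pi2]$ around $\bx$ in $\IS^N$. The density $f$ of $\Theta$ is
proportional to $\sin^{N-1}\varphi$ on $[0,\theta]$, and $p$ is the fraction of the
cap that lies outside the concentric cap of radius $\alpha$.

\begin{theorem}\label{thm:uniform}
Let $N\ge3$, $0<\theta\le\frac\pi2$ and $\kappa\in[1,\infty]$, and let $\mcD$ be as
above.
\begin{description}
\item[(i)] With $\theta_0=\theta$ and $w=(\sqrt N+N\cot\theta)^{-1}$, the estimate
\eqref{eq:main} holds for $d\ge2$ and \eqref{eq:fine} holds for $d\ge4$. The upper
bounds on $H^*$ hold for all $d\ge1$.
\item[(ii)] If $\alpha\ge\theta$ and $d\ge2$, then $H^*(\mcD,d,\kappa)=\ell$.
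\item[(iii)] If $\alpha\le\theta$, then
$$
  H^*(\mcD,d,\kappa)=\ln(N\cot\theta)+p\ln d+h(p)+\gamma(1-p)+o(1)
$$
as $\min\{d,\sqrt N\cos\theta\}\to\infty$, uniformly in all the parameters.
\end{description}
\end{theorem}

For $\kappa=\infty$, part (iii) says that in this regime the best possible
right-hand side in~\eqref{eq:BCL} is $\ln(Nd\cot\theta)+o(1)$.

\begin{proof}
(i) We verify~\eqref{eq:width}. Let $M=f(\theta)=\max f$. We have
$f'=(N-1)f\cot\varphi$. Integrating over $[0,\theta]$ the derivatives of $f$, of
$f\cot\varphi$ and of $(\theta-\varphi)f$, we find
\begin{gather*}
  M=(N-1)\Exp\cot\Theta,\qquad 1+M\cot\theta=(N-2)\Exp\cot^2\Theta,\\
  1=(N-1)\Exp[(\theta-\Theta)\cot\Theta].
\end{gather*}
The first two identities and $(N-1)^2/(N-2)\le N+1$ give
$M^2\le(N+1)(1+M\cot\theta)$. Hence
\begin{equation}\label{eq:M}
  M\le(N+1)\cot\theta+\sqrt{N+1}\le\frac4{3w}.
\end{equation}
By the second identity again,
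$N\Exp(1/\sin^2\Theta)\le2N+MN\cot\theta\le\frac{10}{3w^2}$. Finally, insert
$\cot\Theta\ge\cot\theta+(\theta-\Theta)$ in the third identity. This shows that
$\nu:=\Exp(\theta-\Theta)$ satisfies $(N-1)(\nu\cot\theta+\nu^2)\le1$, so that
$\nu/w\le\frac N{N-1}+\sqrt{\frac N{N-1}}<4$. Proposition~\ref{prop:width} applies.

(ii) Here $p=0$, so the claim follows from~\eqref{eq:inner} and the example
$\Sigma_{\{\alpha\}}$.

(iii) Note that $N\to\infty$ and $\sqrt N\cot\theta\to\infty$. Put
$$
  q=(N-1)\cot\theta,\qquad U=q(\theta-\Theta),\qquad s=q(\theta-\alpha),\qquad
  p_0=1-e^{-s}.
$$
Then $q\to\infty$, $qw\to1$ and $\{\Theta\ge\alpha\}=\{U\le s\}$. As $\ln\sin$ is
concave, the density $g$ of $U$ satisfies $g(u)\le ce^{-u}$ on $[0,\infty)$, with
$c=M/q$. Necessarily $c\ge1$, and $c\to1$ by~\eqref{eq:M}. It follows that
$|g-e^{-u}|\le ce^{-u}$ and $\int|g-e^{-u}|\le2(c-1)$. By the Cauchy--Schwarz
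inequality,
\begin{equation}\label{eq:expo}
  \Exp\phi(U)=\int_0^\infty\phi(u)e^{-u}\diff u+o(1)
  \quad\text{whenever}\quad\int_0^\infty\phi(u)^2e^{-u}\diff u=\Oh(1).
\end{equation}
In particular $p=p_0+o(1)$ and
$$
  \Exp[U;\,U\le s]=p_0-se^{-s}+o(1)=p+(1-p)\ln(1-p)+o(1).
$$
Since $0\le\ln(t/\sin t)\le t$ on $(0,\frac\pi2]$ and
$\int_0^\infty e^{-u}\ln u\diff u=-\gamma$, we also get
\begin{align*}
  \ell&=(1-p)\ln q-\Exp[\ln(U-s);\,U>s]+\Oh(1/q)\\
  &=(1-p)(\ln q+\gamma)+o(1).
\end{align*}
As $\ln q=\ln(N\cot\theta)+o(1)$, the claim is thus equivalent to
\begin{equation}\label{eq:goal}
  H^*-\ell=p\ln(qd)-\Exp[U;\,U\le s]+p\ln\frac ep+o(1).
\end{equation}
For $s=0$ this follows from (ii), so we assume $s>0$. Fix $u_0>0$ and
$\eta\in(0,1]$. In the rest of the proof the terms $o(1)$ may depend on $u_0$ and
$\eta$, but not on the choice of $B$.

{\em Upper bound in \eqref{eq:goal}.} Let $|B|\le\lceil d/2\rceil$, let $Z$ be as
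in~\eqref{eq:Z}, and put $Z'=Ze^U/(qd)$. By Theorem~\ref{thm:axial}(i),
\begin{equation}\label{eq:up}
  H^*-\ell\le p\ln(qd)-\Exp[U;\,U\le s]+\sup_B\Exp[\ln^+Z';\,U\le s]+2\eta .
\end{equation}
The variable $A=q\dist(\Theta,B\cup\{\frac\pi2\})$ is the distance from $U$ to a set
of at most $(d+3)/2$ real numbers, and $Z\le q/A+21d\sqrt N/(\eta^2\sin\Theta)$. On
$\{U\le u_0\}$ we have $q\sin\Theta\ge(N-1)\cos\theta-u_0$, and the ratio of this
lower bound to $\sqrt N$ tends to infinity. Therefore
$$
  Z'\le\frac{e^U}{dA}+o(1)\qquad\text{on }\{U\le u_0\}.
$$
Let $t\ge\frac12$, $b\in\R$ and $\e=2e^{u_0}/d$. Any $u\in[0,u_0]$ with
$|u-b|<e^u/(td)$ satisfies $|u-b|<\e$. Hence it satisfies $|u-b|<e^{b+\e}/(td)$ and
$g(u)\le ce^{-b+\e}$. The set of such $u$ thus has probability at most
$2ce^{2\e}/(td)$. Adding over at most $(d+3)/2$ values of $b$, we obtain
$$
  \Prob\{Z'>t,\ U\le u_0\}\le\frac{1+o(1)}t\qquad\text{uniformly in }t\ge1 .
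$$
By Lemma~\ref{lem:tail},
$\Exp[\ln^+Z';\,U\le\min\{s,u_0\}]\le p\ln\frac ep+o(1)$.

On $\{U>u_0\}$ we use $\ln^+Z'\le U+\ln^+\frac Z{qd}$. Eventually $c\le2$ and, by
\eqref{eq:Ztail}, $\Prob\{\frac Z{qd}>t\}\le53/(\eta^2t)$. Lemma~\ref{lem:tail} then
gives
$$
  \Exp[\ln^+Z';\,U>u_0]\le2e^{-u_0}\Big(2u_0+2+\ln\frac{53}{2\eta^2}\Big).
$$
We insert both estimates in~\eqref{eq:up} and pass to the limit. Letting
$u_0\to\infty$ and then $\eta\to0$ proves the upper bound.

{\em Lower bound in \eqref{eq:goal}.} Let $k=\lfloor d/2\rfloor$ and
$\delta=p_0/(k-1)$. Let $\Gamma$ be the grid of $k$ points with step $\delta$ from
$e^{-s}$ to $1$, and let $B=\{\theta+q^{-1}\ln\xi:\xi\in\Gamma\}$. Then
$\alpha\in B\subset[\alpha,\theta]$, so $\Sigma_B$ is admissible and gives equality
in~\eqref{eq:inner}. Its condition number is at least $q/A$, where now
$A=\min_{\xi\in\Gamma}|U+\ln\xi|$.

Suppose $U\le s$ and let $\rho=\dist(e^{-U},\Gamma)$. The first grid point to the
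right of $e^{-U}$ shows that $A\le\delta e^U$. If moreover $U\le u_0$, the nearest
grid point shows that $A\le\rho/(e^{-U}-\delta)=(1+o(1))\rho e^U$. Consequently
$$
  H^*-\ell\ge p\ln\frac q\delta-\Exp[U;\,U\le s]
  +\Exp\Big[\ln\frac\delta\rho;\,U\le\min\{s,u_0\}\Big]-o(1).
$$
If $U$ had density $e^{-u}$, then given $U\le s$ the ratio $\rho/\delta$ would be
uniform on $[0,\frac12]$, and $\ln(\delta/\rho)$ would have mean $\ln(2e)$ and
variance $1$. By \eqref{eq:expo} and the Cauchy--Schwarz inequality, the last
expectation is therefore $p\ln(2e)+\Oh(e^{-u_0/2})+o(1)$. Finally,
$p\ln(p/p_0)\ge p-p_0$ implies
$$
  p\ln\frac1\delta\ge p\ln\frac d2+p\ln\frac1p-o(1).
$$
Adding these estimates and letting $u_0\to\infty$ completes the proof
of~\eqref{eq:goal}.
\end{proof}

\section{The Gaussian case}

We now take $\mcD=N(\bx,\sigma^2\Id)$, with $p$ and $\ell$ defined
by~\eqref{eq:pl}, and prove the main result.

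\begin{theorem}\label{thm:gauss}
Let $N\ge3$, $\sigma>0$ and $\kappa\in[1,\infty]$. Put
$$
  \alpha=\arcsin\frac1\kappa,\qquad\theta_0=\arctan(\sigma\sqrt N),\qquad
  w=\frac1{\sqrt{N+1+\sigma^{-2}}}.
$$
\begin{description}
\item[(i)] Let $\msC$ be a conic condition number on $\R^{N+1}$ whose cone of
ill-posed inputs has degree at most $d\ge1$, and let $\bx\in\IS^N$ satisfy
$\msC(\bx)\le\kappa$. Then
$$
  \Exp_{x\sim N(\bx,\sigma^2\Id)}\ln\msC(x)
  \le\ln\frac1{w+(\alpha-\theta_0)_+}+p\ln d+9 .
$$
For each $d\ge2$ there is such a condition number for which the reverse inequality
holds with $-5$ in place of $9$.
\item[(ii)] The estimate \eqref{eq:fine} holds for $d\ge4$, and its upper bound on
$H^*$ holds for all $d\ge1$.
\item[(iii)] If $\alpha\ge\theta_0$, then
$p\le\exp\big(-\frac12(N+\sigma^{-2})\sin^2(\alpha-\theta_0)\big)$. If
$\alpha<\theta_0$, then $1-p\le\pi w/(\theta_0-\alpha)$.
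\end{description}
\end{theorem}

The proof requires only the following description of the angle $\Theta$.

\begin{lemma}\label{lem:gauss}
The distribution $N(\bx,\sigma^2\Id)$ has location $\theta_0$ and width $w$.
Moreover, $\Exp|\Theta-\theta_0|\le\pi w$.
\end{lemma}

\begin{proof}
Write $x=\bx+\sigma(g_0\bx+g)$, with $g_0\in\R$ and $g\in\bx^\perp$ independent
standard Gaussians. Then $\Theta$ is the polar angle of the point $(X,Y)$, where
$X=|\sigma^{-1}+g_0|$ and $Y=\|g\|$. We have $\Exp X^2=1+\sigma^{-2}$ and
$\Exp Y^2=N$.

The density $f_X$ of $X$ is at most $\sqrt{2/\pi}$. The density $f_Y$ of $Y$ is
proportional to $r^{N-1}e^{-r^2/2}$. It is largest at $r_0=\sqrt{N-1}$, and
$(\ln f_Y)''\ge-2$ on $[r_0,\infty)$. Thus $f_Y(r)\ge f_Y(r_0)e^{-(r-r_0)^2}$ there,
and integrating gives $f_Y\le2/\sqrt\pi$. From
$$
  f(\varphi)=\int_0^\infty f_X(r\cos\varphi)f_Y(r\sin\varphi)\,r\diff r
$$
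we deduce that $f(\varphi)\sin^2\varphi\le\sqrt{2/\pi}\,\Exp Y$ and
$f(\varphi)\cos^2\varphi\le(2/\sqrt\pi)\Exp X$. Adding these and using the
Cauchy--Schwarz inequality, we get $f\le\sqrt{6/\pi}/w<2/w$.

Next, since $\Exp Y^{-2}=1/(N-2)$,
$$
  \Exp\frac N{\sin^2\Theta}=N+\frac N{N-2}(1+\sigma^{-2})\le\frac3{w^2},
$$
which gives the second condition in~\eqref{eq:width}.

Finally, $\theta_0$ is the polar angle of $P_0=(\sigma^{-1},\sqrt N)$, so
$\sin|\Theta-\theta_0|\le\|(X,Y)-P_0\|/\|P_0\|$. We have
$\Exp(X-\sigma^{-1})^2\le1$ and $\Exp(Y-\sqrt N)^2\le\Exp(Y^2-N)^2/N=2$, while
$\|P_0\|^2\ge\frac3{4w^2}$. Hence
$\Exp|\Theta-\theta_0|\le\frac\pi2\sqrt3/\|P_0\|\le\pi w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Parts (i) and (ii) follow from Lemma~\ref{lem:gauss} and
Proposition~\ref{prop:width}. The example in (i) is the cone $\Sigma_{B_m}$ built in
the proof of that proposition.

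The second bound in (iii) is Markov's inequality. For the first, note that
$\Theta\ge\alpha$ if and only if $\phi:=Y\cos\alpha-X\sin\alpha\ge0$. The function
$\phi$ is $1$-Lipschitz in $(g_0,g)$, and
\begin{equation}\label{eq:mean}
  -\Exp\phi\ge\sigma^{-1}\sin\alpha-\sqrt N\cos\alpha
  =\sqrt{N+\sigma^{-2}}\,\sin(\alpha-\theta_0).
\end{equation}
We conclude by Gaussian concentration \cite[Thm.~5.6]{BLM}: a $1$-Lipschitz function
of a standard Gaussian vector exceeds its mean by $t\ge0$ or more with probability at
most $e^{-t^2/2}$.
\end{proof}

Inequality~\eqref{eq:example} follows, for every $\sigma\le1/(2\kappa\sqrt N)$. In
that range $\alpha-\theta_0\ge\frac1{2\kappa}$, and the right-hand side
of~\eqref{eq:mean} is at least $\sqrt N$, so that $p\le e^{-N/2}$.

We close by returning to the three requirements of the introduction, with $N$ and $d$
fixed.
\begin{description}
\item[(LA0)] For $\kappa=\infty$ we have $\alpha=0$ and $p=1$. The bound in (i)
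becomes $\ln\big(d\sqrt{N+1+\sigma^{-2}}\big)+9$.
\item[(LA1)] For $\kappa<\infty$ and $\sigma\to0$, the upper bound in (ii) tends to
$\ln\kappa$, with no additive constant. Indeed, (iii) applied to the angle $\alpha/2$
shows that $r:=\Prob\{\Theta\ge\alpha/2\}$, and with it $p$, is exponentially small in
$\sigma^{-2}$. So all the terms containing $p$ tend to zero. By~\eqref{eq:width} and
Lemma~\ref{lem:tail}, the event $\{\alpha/2\le\Theta<\alpha\}$ contributes at most
$r\ln\frac{e\pi}{wr}\to0$ to $\ell$. The event $\{\Theta<\alpha/2\}$ contributes
$\ln\kappa+o(1)$, by bounded convergence.
\item[(LA2)] For $\sigma\to\infty$ we have $\theta_0\to\frac\pi2$ and
$w\to(N+1)^{-1/2}$. In the limit, the bound in (i) is at most
$\ln(d\sqrt{N+1})+9$.
\end{description}

\end{document}
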